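\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\len}{\operatorname{len}}
\newcommand{\OPT}{\mathrm{OPT}}
\title{Maximum-Profit Routing with Growing Supply Is Hard to Approximate for Identical Sites on a Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Maximum-Profit Routing with Growing Supply on a Line}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We prove lower bounds for the Maximum-Profit Routing Problem with multiple vehicles per site and linearly growing supply (MPRP-MVS).
Deciding whether a positive profit is possible is weakly NP-hard, even if the sites lie on a line and all have the same time window and the same supply.
Hence no approximation ratio is achievable in polynomial time unless P = NP, for any number of vehicles.
With constant supplies and one vehicle, such instances are solvable in quadratic time.
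For one vehicle on a line, with integer data and a common closing time $T$, we give an exact algorithm whose time is linear in $T$.
Under the Strong Exponential Time Hypothesis, no ratio is achievable with a smaller exponent of $T$.
We also prove that the travelling repairman problem on a line is NP-hard with a single common deadline, and that it is NP-hard with weighted time-dependent profits.
\end{abstract}

\section{Introduction}
\label{s:intro}

Suppose that $n$ \emph{sites} $S_1,\dots,S_n$ produce a good that sells at unit price.
Site $S_i$ can be served during a window $[s_i,e_i]\subseteq[0,T]$.
There are $m$ vehicles of capacity $Q$, available at a depot $D$ from time $0$.
A vehicle moves at unit speed, may wait, serves each site at most once, and finally returns to $D$.
It may drive past a site without serving it, and its return has no deadline.
The \emph{profit} of a solution is the quantity collected minus the distance driven.
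We write $\OPT$ for the largest profit.
Since all vehicles may stay at the depot, $\OPT\ge0$.

Armaselu \cite{A21} studies two versions in which several vehicles may serve one site.
In MPRP-M, the site $S_i$ holds a fixed quantity.
In MPRP-MVS, its supply grows at a rate $\rho_i$: the total collected there up to a time $t\in[s_i,e_i]$ is at most $\rho_i(t-s_i)$.
That paper reduces the second version to the first and states polynomial-time $O(\log T)$-approximations for both in the plane.
For MPRP-MVS, the stated time is $O((n/\epsilon)^{11})$, where $1+\epsilon$ is the factor lost by discretizing the supply.
The paper ends by asking for lower bounds.

Planar geometry, individual time windows and capacities are all known to make routing hard.
We ask whether the growth of the supply does so by itself, and therefore remove the other three.
In a \emph{line instance}, the depot and the sites are distinct points of a line and all data are integers.
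A line instance of MPRP-MVS is \emph{uniform} if every site has the same window $[s,T]$ and the rate $1$, and $Q$ is at least the total supply.
The sites of a uniform instance differ only in their positions.

\subsection{Related work}

Armaselu and Daescu introduced maximum-profit routing with fixed supplies and one vehicle per site \cite{AD16}.
Growing supplies were added in \cite{A20}, and shared sites in \cite{A21}.
The NP-hardness noted in these papers comes from Euclidean TSP, so it does not distinguish growing from fixed supply.

Feigenbaum, Papadimitriou and Shenker showed that reward minus cost is hard to approximate for Steiner trees in general graphs \cite{FPS}.
We use the idea, familiar from such results, of placing a hard threshold at profit zero.
For reward alone, orienteering with individual time windows was recently shown to have no constant ratio, even in ultrametrics, unless P = NP \cite{OTW}.

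With time reversed, a growing supply becomes a penalty for arriving late.
This leads to the Travelling Repairman Problem (TRP), which minimizes the sum of the arrival times.
Sitters proved TRP NP-hard on weighted trees \cite{Sitters}.
On a line (Line-TRP), Afrati et al.\ solved it by dynamic programming \cite{Afrati}; see also \cite{GJT}.
They also showed that Line-TRP with \emph{individual} deadlines is NP-hard and has a pseudo-polynomial algorithm.
This is the result closest to ours, and the idea of encoding numbers in the turns of a zigzag comes from there.
Tsitsiklis \cite{Tsitsiklis} and Bock \cite{Bock} treat further cases with windows and processing times.
We know of no earlier hardness result on a line for sites that differ only in position.

Coene and Spieksma studied Line-TRP with profits, where serving client $i$ at time $t$ earns $p_i-t$, and solved it in polynomial time \cite{CS}.
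We know of no earlier determination of the complexity of the weighted version, where the client earns $p_i-w_it$.

\subsection{Our contributions}

Say that an algorithm has a \emph{finite ratio} if it returns a solution of positive profit whenever one exists.
Every multiplicative guarantee implies this, however it depends on the instance.
The notation $O^*$ hides factors polynomial in the input length, and SETH is the Strong Exponential Time Hypothesis.
Our results are as follows, where $\delta>0$ is any constant.

\begin{enumerate}
\item For every $m\ge1$, uniform MPRP-MVS has no finite ratio in polynomial time unless P = NP, and none in $O^*(T^{1-\delta})$ time unless SETH fails (Theorem~\ref{t:main}).
For $m=1$, the corresponding instances of MPRP-M are solvable in $O(n^2)$ time (Theorem~\ref{t:fixed}).
\item For uniform instances with $m=1$, $s=0$ and $\OPT$ at least the supply of one site, a $(1+\epsilon)$-approximation in $O^*((1/\epsilon)^{1-\delta})$ time would refute SETH (Theorem~\ref{t:eps}).
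\item For $m=1$ both exponents are tight on these instances, since the times $O^*(T)$ and $O^*(1/\epsilon)$ suffice (Theorem~\ref{t:alg}).
\item Line-TRP is NP-hard with one deadline common to all points (Theorem~\ref{t:trp}), and with weighted profits (Theorem~\ref{t:trpp}).
\end{enumerate}

By the first result, Theorem 2 of \cite{A21} cannot hold for the problem as defined there, unless P = NP.
Our peak supplies are equal, so the assumption in \cite{A21} that they are comparable is met.
A constant $T$ does not help either, since all lengths, times and quantities can be divided by $T$.
This makes the data fractional, so Theorem~\ref{t:main} does not cover the setting of \cite{A20}, where $T$ is constant and the windows are also integral.

Section~\ref{s:m} treats MPRP-M.
Section~\ref{s:mvs} contains the main construction and the matching algorithms.
Section~\ref{s:trp} treats Line-TRP, and Section~\ref{s:end} lists open questions.

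\section{MPRP-M}
\label{s:m}

Take a line instance of MPRP-M with one vehicle and a common window $[s,T]$.
Suppose that the leftmost and rightmost sites served by a tour are at $x\le x'$.
The tour has length at least $|D-x|+(x'-x)+|x'-D|$, and its existence implies
\[
x'-x\le T-s,\qquad \min\{|D-x|,|D-x'|\}+x'-x\le T .
\]
Conversely, under these two conditions the vehicle can drive to the nearer of $x,x'$ and sweep to the other, finishing at time $T$.
This tour has exactly the length above and collects everything in $[x,x']$, up to the capacity.
Trying all pairs, with prefix sums for the supplies, gives the following.

\begin{theorem}
\label{t:fixed}
Line instances of MPRP-M with one vehicle and a common window can be solved exactly in $O(n^2)$ time.
\end{theorem}

\section{MPRP-MVS}
\label{s:mvs}

When the supply grows, a sweep is no longer optimal.
It can pay to spiral inwards and finish where the sites are densest.
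We construct point sets on which many spirals tie for the best trade-off between lateness and length, and on which we can prescribe the lengths of these spirals.
The largest profit is then reached only if one of them uses up the available time.

\subsection{Reversing time}

Put the depot at $-H$, to the left of all sites, and let $W=T-s$.
We describe a tour that serves every site by the \emph{ordering} $\pi=(p_1,\dots,p_n)$ of the positions from the last served to the first served.
Define
\begin{gather*}
d_1=0,\qquad d_{h+1}=d_h+|p_{h+1}-p_h|,\\
\len(\pi)=d_n+p_n,\qquad F(\pi)=\sum_{h=1}^n d_h+\len(\pi)+p_1 .
\end{gather*}
These quantities do not depend on $H$.
The path $p_1,\dots,p_n,-H$ has length $H+\len(\pi)$, and the closed tour has length $2H+\len(\pi)+p_1$.
The site at $p_h$ is served no later than $T-d_h$, so in a uniform instance it yields at most $W-d_h$.
Hence every feasible tour with ordering $\pi$ satisfies
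\begin{equation}
\label{e:profit}
\len(\pi)\le T-H,\qquad \text{profit}\le nW-2H-F(\pi).
\end{equation}
We therefore study the minimization of $F$ subject to a bound on $\len$.
Until Section~\ref{ss:instance}, points may be rational and may coincide.

\subsection{One stage}

The construction has $k\ge1$ stages, each with options $0,\dots,r$, where $r\ge1$.
Set
\[
K=100k,\qquad M=Kr,\qquad \Lambda=4kM,\qquad V_j=\Lambda+(k-j+1)(3M+2r)-M
\]
for $1\le j\le k$.
Note that $k(3M+2r)\le\Lambda$ and $\Lambda+2M+2r\le V_j\le2\Lambda$.

Fix a stage $j$ and write $V=V_j$.
Put $y_0=1$ and $z_0=K$, and for $0\le i<r$ define
\begin{equation}
\label{e:rec}
z_{i+1}=z_i+\frac{z_i+K^2}{V-M-2i-3/2},\qquad
y_{i+1}=y_i+\frac{y_i+(z_i+z_{i+1})/2}{V-i-1}.
\end{equation}
Both denominators lie in $[\Lambda,2\Lambda]$, and $\Lambda\ge4Kr$.
By induction on $i$, we get $1\le y_i\le 7/4$ and $K\le z_i\le 3K/2$, together with
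\begin{equation}
\label{e:steps}
\frac{K}{2\Lambda}\le y_{i+1}-y_i\le\frac{3K}{\Lambda},\qquad
\frac{K^2}{2\Lambda}\le z_{i+1}-z_i\le\frac{2K^2}{\Lambda}.
\end{equation}
The \emph{base length} of option $i$ is $\ell_{j,i}=y_i+z_i+K^2$. It satisfies
\begin{equation}
\label{e:ell}
0<\ell_{j,i}\le2K^2,\qquad \frac{K^2}{2\Lambda}\le \ell_{j,i+1}-\ell_{j,i}\le\frac{3K^2}{\Lambda}.
\end{equation}
As the recurrences are linear, all these numbers are rationals of $O(r\log\Lambda)$ bits.

Up to scaling, a spiral will make three turns in this stage, at distances $y_i$, $z_l$ and $K^2$ from the origin.
Their cost will turn out to be
\begin{equation}
\label{e:g}
g(i,l)=(V-i)\,y_i+(V-M-i-l)\,z_l+(V-2M-r-l)\,K^2 .
\end{equation}
The next lemma says that the choices with $i=l$ tie for the minimum, and that their lengths can be adjusted independently without breaking the tie.

\begin{lemma}
\label{l:stage}
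Let $\theta_0,\dots,\theta_r$ satisfy $|\theta_i|\le\Lambda^{-2}$, and put
\[
y_i'=y_i-\theta_i\frac{V-M-2i}{M+i},\qquad z_i'=z_i+\theta_i\frac{V-i}{M+i}.
\]
Let $g'$ be given by \eqref{e:g} with $y',z'$ in place of $y,z$. Then:
\begin{enumerate}
\item[(a)] both sequences are strictly increasing, with $y'_i\in[1/2,2]$ and $z_i'\in[K/2,2K]$;
\item[(b)] $y_i'+z_i'+K^2=\ell_{j,i}+\theta_i$;
\item[(c)] $g'(i,i)=g(0,0)$ for all $i$, and $g'(i,l)\ge g(0,0)+1/\Lambda$ for all $i\ne l$.
\end{enumerate}
\end{lemma}

\begin{proof}
The second recurrence says that $(V-i-1)y_{i+1}-(V-i)y_i=(z_i+z_{i+1})/2$.
Together with the first recurrence, this gives
\begin{align*}
g(i+1,i+1)-g(i,i)&=(V-M-2i-3/2)(z_{i+1}-z_i)-z_i-K^2=0,\\
g(i+1,l)-g(i,l)&=(z_i+z_{i+1})/2-z_l .
\end{align*}
By \eqref{e:steps}, the last difference is at least $K^2/(4\Lambda)$ for $i\ge l$, and at most $-K^2/(4\Lambda)$ for $i<l$.
Thus $g(i,i)=g(0,0)$, and $g(i,l)\ge g(0,0)+K^2/(4\Lambda)$ for $i\ne l$.

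Substitution gives (b) and $g'(i,i)=g(i,i)$.
Each $y_i$ and $z_i$ moves by at most $(2\Lambda/M)\Lambda^{-2}=8k/\Lambda^2$.
This is less than half of any step in \eqref{e:steps}, and less than $1/4$, which proves (a).
Finally, $|g'(i,l)-g(i,l)|\le 32k/\Lambda$, and $K^2/4-32k\ge1$. \qed
\end{proof}

\subsection{Combining the stages}
\label{ss:combine}

Suppose that we are given rational \emph{scales} $\sigma_1,\dots,\sigma_k$, integers $L_{j,i}$ and a positive integer $B$, such that
\begin{equation}
\label{e:data}
\sigma_1\ge\Lambda,\qquad \sigma_{j+1}\ge K^3\sigma_j,\qquad |L_{j,i}-\sigma_j\ell_{j,i}|\le\sigma_j/\Lambda^2 .
\end{equation}
Call these data \emph{solvable} if $\sum_jL_{j,i_j}=B$ for some options $i_1,\dots,i_k$.

For each $j$, apply Lemma~\ref{l:stage} with $\theta_i=L_{j,i}/\sigma_j-\ell_{j,i}$, and denote its functions by $g_j$ and $g_j'$.
Create three clusters of points, at the following distances from the origin.
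\begin{itemize}
\item $C_{3j-2}$ has $M$ points at $\sigma_jy'_0$ and one at each of $\sigma_jy_1',\dots,\sigma_jy_r'$.
\item $C_{3j-1}$ has $M$ points at $\sigma_jz'_0$ and one at each of $\sigma_jz_1',\dots,\sigma_jz_r'$.
\item $C_{3j}$ has $M$ points at $\sigma_jK^2$.
\end{itemize}
Place $C_1,\dots,C_{3k}$ on alternating sides of the origin, with $C_{3k}$ on the right.
Add $3\Lambda$ points at the origin.
The clusters have at most $\Lambda$ points in total, so $3\Lambda\le n\le4\Lambda$.
Let $X_{3j-2}=\sigma_j$, $X_{3j-1}=K\sigma_j$ and $X_{3j}=K^2\sigma_j$.
The points of $C_c$ have absolute values in $[X_c/2,2X_c]$, and $X_{c+1}\ge KX_c$.

We analyze orderings through the penalized objective
\[
G(\pi)=F(\pi)+(\Lambda-1)\len(\pi)=\sum_hd_h+\Lambda\len(\pi)+p_1 .
\]
A \emph{zigzag} is a walk $0,u_1,\dots,u_f,-H$ whose \emph{turns} $u_h$ are cluster points of alternating signs, where $|u_{h+2}|>|u_h|$ and $u_f$ is the rightmost point.
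It defines an ordering, in which the points are listed by the time they are first passed.
Let $U_h\le\Lambda$ be the number of points outside the closed interval between $u_{h-1}$ and $u_h$, where $u_0=0$.
A point $x$ is first passed at time $|x|$ plus twice the sum of $|u_h|$ over the earlier turns.
Therefore the ordering of a zigzag has
\begin{equation}
\label{e:phi}
\len=2\sum_h|u_h|,\qquad G=\sum_x|x|+2\Phi,\qquad\text{where }\ \Phi=\sum_h|u_h|(U_h+\Lambda).
\end{equation}

A zigzag is \emph{regular} if it turns exactly once in each of $C_1,\dots,C_{3k}$, in this order.
Its turns in stage $j$ are then at distances $\sigma_jy'_{i_j}$, $\sigma_jz'_{l_j}$ and $\sigma_jK^2$, for some $i_j,l_j$.
It is \emph{diagonal} if $i_j=l_j$ for all $j$.
Put $\Phi^*=\sum_j\sigma_jg_j(0,0)$ and $G^*=\sum_x|x|+2\Phi^*$.

\begin{lemma}
\label{l:zigzag}
A diagonal zigzag has $G=G^*$ and $\len=2\sum_jL_{j,i_j}$.
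Every other zigzag has $G\ge G^*+2$.
\end{lemma}

\begin{proof}
Consider a regular zigzag.
At its three turns in stage $j$, it has passed all points of the earlier stages and none of the later stages.
Of stage $j$ it has passed $M+i_j$, $2M+i_j+l_j$ and $3M+r+l_j$ points, respectively.
The three values of $U_h+\Lambda$ are therefore the coefficients in \eqref{e:g}, and $\Phi=\sum_j\sigma_jg_j'(i_j,l_j)$.
Since $\sigma_j\ge\Lambda$, Lemma~\ref{l:stage} proves the claims for regular zigzags.

It remains to turn an irregular zigzag into a regular one while decreasing $\Phi$ by at least $1$.
Let $c\ge0$ be least such that the last $3k-c$ turns lie in $C_{c+1},\dots,C_{3k}$, in this order.
We have $c<3k$, because the last turn is in $C_{3k}$.
Let $v$ be the first of these turns, and let $u$ be the turn before $v$, if there is one.
Replace all turns before $v$ by the innermost points of $C_1,\dots,C_c$.
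The result is regular, and the terms of $\Phi$ after that of $v$ do not change.
The new turns contribute at most
\[
\sum_{a\le c}2X_a\cdot2\Lambda\le 8\Lambda X_{c+1}/K=0.32\,MX_{c+1}.
\]
If $u$ exists, it is on the side opposite to $v$ and is not in $C_c$. This leaves two cases.

\emph{Case 1: $u$ is in a cluster of index at least $c+2$.}
The deleted term of $u$ is at least $\Lambda X_{c+2}/2\ge50\Lambda X_{c+1}$.
The term of $v$ grows by at most $2\Lambda X_{c+1}$.

\emph{Case 2: $c\ge1$, and $u$ is absent or in a cluster of index at most $c-2$.}
The $M$ innermost points of $C_c$ are now passed before $v$, and previously they were not.
All points that were passed before $v$ still are.
So the term of $v$ drops by at least $MX_{c+1}/2$.

In both cases $\Phi$ drops by at least $0.18\,MX_{c+1}\ge1$. \qed
\end{proof}

\begin{lemma}
\label{l:gap}
Let $F^*=G^*-2(\Lambda-1)B$.
If the data are solvable, then some ordering with $p_1=0$ has $\len=2B$ and $F=F^*$.
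Otherwise, every ordering with $\len\le2B+1/\Lambda$ has $F\ge F^*+1$.
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{l:zigzag}.
For the second, we compare an arbitrary ordering $\pi$ with a zigzag.

Suppose that $p_1=0$.
Let $\pi'$ list the points by the time at which the walk $p_1,\dots,p_n,-H$ first passes them.
The walk of $\pi'$ is a shortcut of that walk.
So neither $\len$ nor the value $d$ of any point increases, and hence neither $F$ nor $G$ increases.
Every step of positive length in $\pi'$ extends the interval covered so far to the next point on one side.
Thus $\pi'$ is the ordering of a zigzag, and $G(\pi)\ge G(\pi')\ge G^*$.

Suppose that $p_1\ne0$, and move the $3\Lambda$ points at the origin to the front of $\pi$.
Their values $d$ drop by at least $|p_1|$ each.
The other values $d$, the length $\len$ and the term $p_1$ grow by at most $|p_1|$ each.
So $G$ drops by at least $(3\Lambda-\Lambda-\Lambda-1)|p_1|\ge2$.
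By the previous paragraph, $G(\pi)\ge G^*+2$.

Now let the data be unsolvable, and let $\len(\pi)\le2B+1/\Lambda$.
If $G(\pi)\ge G^*+2$, then $F(\pi)=G(\pi)-(\Lambda-1)\len(\pi)\ge F^*+1$.
Otherwise $p_1=0$ and $\pi'$ is diagonal.
Then $\len(\pi')$ is an even integer that differs from $2B$ and is at most $2B+1/\Lambda$.
Hence $\len(\pi')\le2B-2$, and $F(\pi)\ge F(\pi')\ge F^*+2(\Lambda-1)$. \qed
\end{proof}

\subsection{The routing instance}
\label{ss:instance}

Multiply all positions by $20n^3$.
Then move the points one at a time to distinct integers, each by at most $n$, keeping one of the points at the origin in place.
For every ordering, the moves change $\len$ by at most $2n^2$ and $F$ by at most $3n^3$.
Let $B'=40n^3B+2n^2$, and let $\Theta$ be an even integer within $1$ of $20n^3F^*+10n^3$.
An ordering with $\len\le B'$ on the new points had $\len\le 2B+1/(5n)\le2B+1/\Lambda$ on the original points.
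So Lemma~\ref{l:gap} gives the following for the new points.
\begin{itemize}
\item[(Y)] If the data are solvable, then some ordering with $p_1=0$ has $B'-4n^2\le\len\le B'$ and $F\le\Theta-6n^3$.
\item[(N)] Otherwise, every ordering with $\len\le B'$ has $F>\Theta$.
\end{itemize}

Let $R>n$ be the largest absolute value of a point, and put $W=2(|\Theta|+B'+2R)$.
Since $K,\Lambda\le n$, we have
\begin{equation}
\label{e:size}
W\le n^{O(1)}(\sigma_k+B),
\end{equation}
with an absolute constant in the exponent.
For an integer $H\ge W-B'$, let $I(H)$ be the uniform instance with these sites, the depot at $-H$, and
\[
T=H+B',\qquad s=T-W .
\]
Note that $s\ge0$ and $H>R$. Put $\Pi(H)=nW-2H-\Theta$.

\begin{lemma}
\label{l:tour}
If the data are solvable, then $I(H)$ has a tour with profit at least $\Pi(H)+2$.
Otherwise, every tour that serves at least one site has profit less than $\Pi(H)$.
\end{lemma}

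\begin{proof}
Take the ordering from (Y).
Leave the depot at time $0$ and serve $p_n,\dots,p_1$ without waiting.
All service times lie between $H-R\ge s$ and $H+\len\le T$.
The site at $p_h$ is served at time $H+\len-d_h\ge T-4n^2-d_h$.
So the profit is at least $nW-4n^3-2H-F\ge\Pi(H)+2n^3$.

Now let the data be unsolvable.
A tour that serves all sites has profit less than $\Pi(H)$, by \eqref{e:profit} and (N).
Any other nonempty tour has profit at most $(n-1)W-2(H-R)$.
This is less than $\Pi(H)$, because $W>\Theta+2R$. \qed
\end{proof}

We use two positions of the depot.

Let $I_0=I(H)$ with $H=(nW-\Theta)/2$, an integer that is at least $W$.
Here $\Pi=0$ and $T\le nW$.
In a solution with several vehicles, each tour and its pickups are feasible on their own.
Hence, for every $m\ge1$, the instance $I_0$ has $\OPT>0$ if and only if the data are solvable.

Let $I_1=I(H)$ with $H=W-B'$ and $m=1$.
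Here $s=0$, $T=W$ and $\Pi>0$.
At least $3\Lambda$ sites lie in $[-n,n]$.
Driving straight through them collects at least $H-n\ge T/2$ from each, at a cost of at most $2T$.
Thus $T\le\OPT\le nT$.
For $\epsilon=1/(nT)$, a $(1+\epsilon)$-approximation has profit at least $\OPT-1$.
So its profit exceeds $\Pi$ if and only if the data are solvable.

\subsection{Encoding Subset Sum}
\label{ss:encode}

Subset Sum asks whether some of the positive integers $a_1,\dots,a_\nu\le b$ add up to $b$.
We store such numbers in the low-order digits of the lengths $L_{j,i}$.

Let $\beta_{j,i}\in\{0,\dots,b\}$ be given for all stages and options, and let $P=kb+1$.
Take scales with $\sigma_1\ge P\Lambda^2$ and $\sigma_{j+1}\ge K^3\sigma_j$, and an integer $\Gamma\ge0$. Set
\[
\gamma_{j,i}=\lfloor\sigma_j\ell_{j,i}/P\rfloor,\qquad L_{j,i}=P\gamma_{j,i}+\beta_{j,i},\qquad B=P\Gamma+b .
\]
Then $|L_{j,i}-\sigma_j\ell_{j,i}|<P$, so \eqref{e:data} holds.
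Both $b$ and $\sum_j\beta_{j,i_j}$ lie in $[0,P-1]$.
Hence the options $i_1,\dots,i_k$ solve the data exactly when
\begin{equation}
\label{e:digits}
\sum_j\beta_{j,i_j}=b\qquad\text{and}\qquad\sum_j\gamma_{j,i_j}=\Gamma .
\end{equation}
The two reductions below differ in how they deal with the second equation.

\paragraph{A polynomial reduction.}
Take $k=2\nu$ and $r=6K^3$.
Let $\beta_{2h-1,r}=a_h$ for $1\le h\le\nu$, and let all other $\beta_{j,i}$ be $0$.
Define the scales by
\[
\sigma_{2h}=\sigma_{2h-1}\,\frac{\ell_{2h-1,r}-\ell_{2h-1,0}}{\ell_{2h,1}-\ell_{2h,0}},\qquad \sigma_{2h+1}=K^3\sigma_{2h}.
\]
By \eqref{e:ell}, the fraction is at least $r/6=K^3$.
Let $\sigma_1$ be $P\Lambda^2$ times a common denominator of the numbers $(\sigma_j/\sigma_1)\ell_{j,i}$.
Then no rounding occurs in $\gamma_{j,i}$, and so
\[
\gamma_{2h-1,r}+\gamma_{2h,0}=\gamma_{2h-1,0}+\gamma_{2h,1}.
\]
Let $\Gamma$ be the sum of these common values over $h$.
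The number of points and all bit lengths are polynomial in the size of the Subset Sum instance.

If a subset adds up to $b$, choose the options $(r,0)$ in stages $(2h-1,2h)$ when $a_h$ is in the subset, and $(0,1)$ otherwise.
This satisfies \eqref{e:digits}.
Conversely, the first equation of \eqref{e:digits} exhibits a subset with sum $b$.
Thus deciding $\OPT>0$ for $I_0$ is NP-hard, and so is solving $I_1$ exactly.

\paragraph{A reduction that preserves the size of the numbers.}
We use the following theorem of Abboud, Bringmann, Hermelin and Shabtay \cite{ABHS}.
\begin{quote}
Under SETH, for every $\delta'>0$ there is an $\eta>0$ such that Subset Sum with $\nu$ numbers and target $b$ cannot be solved in $O(b^{1-\delta'}2^{\eta\nu})$ time.
\end{quote}
Let $k$ be a constant.
As in the usual reduction to $k$-SUM, split the numbers into $k$ groups of size $\lceil\nu/k\rceil$, padding with zeros.
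Put $r=2^{\lceil\nu/k\rceil}-1$.
Let $\beta_{j,0},\dots,\beta_{j,r}$ be the subset sums of group $j$, where sums above $b$ are replaced by $0$.
Take $\sigma_j=P\Lambda^2K^{3(j-1)}$.

Since $K$ does not depend on $r$, every sum $\sum_j\gamma_{j,i_j}$ is at most $2kK^2\sigma_k/P=O_k(r^2)$.
We try every $\Gamma$ up to this bound.
By \eqref{e:digits}, a subset with sum $b$ exists if and only if one of the trials is solvable.
Each trial has $n=O_k(r)$ and, by \eqref{e:size}, $nW=O_k(r^{O(1)}b)$.
It is constructed in $O_k((r+\log b)^{O(1)})$ time.
None of these exponents depends on $k$.

Suppose that solvability could be decided from the constructed instance in $O^*(W^{1-\delta})$ time, where $0<\delta<1$.
Then Subset Sum could be solved in $O_k(2^{\kappa\nu/k}b^{1-\delta/2})$ time, with $\kappa$ independent of $k$.
Take the $\eta$ that belongs to $\delta'=\delta/2$, and choose $k>\kappa/\eta$.
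By the quoted theorem, SETH fails.

A finite ratio on $I_0$ in $O^*(T^{1-\delta})$ time would give such a decision procedure.
So would a $(1+\epsilon)$-approximation on $I_1$ in $O^*((1/\epsilon)^{1-\delta})$ time.
This completes the proof of our two lower bounds.

\begin{theorem}
\label{t:main}
For every $m\ge1$, it is NP-hard to decide whether a uniform instance of MPRP-MVS has $\OPT>0$.
Hence no polynomial-time algorithm has a finite ratio on these instances, unless P = NP.
Under SETH, for every $\delta>0$, no algorithm with running time $O^*(T^{1-\delta})$ has a finite ratio on them.
\end{theorem}

\begin{theorem}
\label{t:eps}
Consider the uniform instances of MPRP-MVS with one vehicle, window $[0,T]$ and $\OPT\ge T$.
Solving them exactly is NP-hard.
Under SETH, for every $\delta>0$, they have no $(1+\epsilon)$-approximation scheme with running time $O^*((1/\epsilon)^{1-\delta})$.
\end{theorem}

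The solutions that we constructed use one vehicle and never wait.
So both theorems remain true if waiting is forbidden, or if sites may not be shared.

\subsection{Matching algorithms}

We combine the interval dynamic program of \cite{Afrati} with the rounding of rewards used for Knapsack \cite{IK}.
Take a line instance with one vehicle in which all windows close at $T$.
Opening times, rates and the capacity are arbitrary.
For the site $S_i$ at position $x$, put $f_x(d)=\rho_i\max\{0,T-d-s_i\}$.
Let $q=\max_xf_x(0)$ be the largest supply, which we may assume to be positive.

Call a sequence $p_1,\dots,p_h$ of distinct sites \emph{contiguous} if each of its prefixes is a block of consecutive sites on the line.
Define $d_1,\dots,d_h$ as before.
The sequence is \emph{feasible} if $d_h+|p_h-D|\le T$, and its \emph{value} is
\[
\min\Big\{Q,\sum_{a\le h}f_{p_a}(d_a)\Big\}-|D-p_1|-d_h-|p_h-D| .
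\]
A feasible sequence gives a tour whose profit is at least its value: serve $p_a$ at time $T-d_a$, and skip the sites that are not yet open.
Conversely, follow any nonempty tour backwards from its last service to its first, and list the sites as they are first passed.
This gives a feasible contiguous sequence whose value is at least the profit of the tour, because each $f_x$ is nonincreasing.
So it suffices to find the best feasible contiguous sequence and compare it with the empty tour.

The \emph{state} of a sequence consists of $p_1$, its block, and the end of the block at which $p_h$ lies.
There are $O(n^3)$ states, and each has at most two extensions.
For an exact solution, compute the largest reward $\sum_af_{p_a}(d_a)$ for each state and each integer $d_h\le T$, in order of increasing block size.

For an approximate solution, round each term $f_{p_a}(d_a)$ down to a multiple of $\epsilon q/n$.
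The rounded reward takes $O(n^2/\epsilon)$ values.
For each state and each of these values, keep only the generated sequence with the least $d_h$.
Say that a sequence \emph{dominates} another with the same state if its $d_h$ is no larger and its rounded reward is no smaller.
Since each $f_x$ is nonincreasing, domination is preserved when both are extended by the same site.
By induction, every contiguous sequence is dominated by one that is kept.
A sequence that dominates an optimal one is feasible and has value at least $\OPT-\epsilon q$.
Counting arithmetic operations, we obtain the following.

\begin{theorem}
\label{t:alg}
Line instances of MPRP-MVS with one vehicle and a common closing time $T$ can be solved exactly in $O(n^3T)$ time.
For $0<\epsilon\le1$, a profit of at least $\OPT-\epsilon q$ can be obtained in $O(n^5/\epsilon)$ time.
In particular, if $\OPT\ge q$, then a $(1+\epsilon)$-approximation takes $O(n^5/\epsilon)$ time.
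\end{theorem}

\section{Line-TRP}
\label{s:trp}

Here a server starts at $0$ at time $0$ and moves along the line at unit speed.
Travel is free, and the server need not return.

\subsection{A common deadline}

Suppose that all points must be reached by one deadline $\Delta$, and that the sum of the arrival times is to be minimized.
Take the integer points of Section~\ref{ss:instance}.
Add a point at $-H$, where $H=B'+R+1$, and let $\Delta=H+B'\le W$.
The added point must come last, since any point after it is reached no earlier than $2H-R>\Delta$.
So the feasible routes correspond to the orderings with $p_1=0$ and $\len\le B'$, and the sum of their arrival times is $F+H$.
By (Y) and (N), a sum of at most $\Theta+H$ is possible if and only if the data are solvable.
The two reductions of Section~\ref{ss:encode} now give the following.

\begin{theorem}
\label{t:trp}
Unweighted Line-TRP on distinct integer points with one common deadline $\Delta$ is NP-hard.
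Under SETH, it cannot be solved in $O^*(\Delta^{1-\delta})$ time for any $\delta>0$.
\end{theorem}

\subsection{Weighted profits}

Now suppose that there is no deadline, and that a client first reached at time $t$ earns $\max\{0,p_i-w_it\}$.
We call $p_i$ its \emph{price} and $w_i$ its \emph{weight}.
With time reversed, this is the collection of growing supplies by one uncapacitated vehicle that travels for free, may start arbitrarily early, and must be back at the depot at the common closing time.
There is no bound on the length of the route, so we need a different reduction.
It uses the completion of a square, as in the hardness proofs for half-products \cite{BB} and for scheduling with rejection \cite{Engels}.

Given a Subset Sum instance with $b\le A=\sum_ja_j$, put
\begin{gather*}
N=\nu+1,\qquad w=3A(4N)^N,\qquad Y=2wN+2A,\\
Y_j=(4N)^jY,\qquad \tau_j=Y_j+2\sum_{1\le i<j}Y_i\qquad(1\le j\le N).
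\end{gather*}
For $1\le j\le N$, create an \emph{anchor} at $(-1)^jY_j$, with weight $w$ and price $p=w(Y+\sum_i\tau_i)$.
Going directly from anchor to anchor in order reaches anchor $j$ at time $\tau_j\le2Y_j$.
On this route the anchors earn $Z=Np-w\sum_j\tau_j$.
For $1\le j\le\nu$, create an \emph{item} at $(-1)^j(Y_j+a_j)$, with weight $a_j$ and price $a_jE_j$, where
\[
E_j=\tau_j+2w(N-j)+2b\le\tau_{j+1}.
\]

\begin{lemma}
\label{l:anchors}
On a route that earns at least $Z$, all anchors earn a positive amount, and they are first reached in the order $1,\dots,N$.
\end{lemma}

\begin{proof}
The items earn at most $A\tau_N<wY$ in total.
If some anchor earns nothing, the route therefore earns less than $(N-1)p+wY=Z$.

Otherwise, let $t_j$ be the time at which anchor $j$ is first reached.
Suppose that the order is wrong, and let $j$ be the largest index with $t_j<t_{j-1}$.
The anchors $j,\dots,N$ are reached in order, so $t_h\ge Y_j+\tau_h-\tau_j\ge\tau_h-4Y_{j-1}$ for $h\ge j$.
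For $h<j$ we have $\tau_h\le 4Y_{j-1}$.
Moreover, $t_{j-1}\ge2Y_j$. Hence
\[
\sum_ht_h\ge\sum_h\tau_h+2Y_j-4NY_{j-1}=\sum_h\tau_h+Y_j .
\]
The anchors then earn at most $Z-wY$, and the route earns less than $Z$. \qed
\end{proof}

Consider a route as in Lemma~\ref{l:anchors}.
Item $j$ lies beyond anchor $j$, so it is reached after that anchor.
Put $\xi_j=1$ if it is reached before anchor $j+1$.
Otherwise put $\xi_j=0$; the item then earns nothing, because $E_j\le\tau_{j+1}$.
Anchor $j$ is reached no earlier than $\tau_j+2\sum_{i<j}a_i\xi_i$, and item $j$ at least $a_j$ later.
For any vector $\xi$, the route that turns at the points $(-1)^j(Y_j+a_j\xi_j)$ meets these bounds for all anchors and all items with $\xi_j=1$.
On that route, each of these clients earns a positive amount, since $w\ge A$ and $Y>2A$.
Writing $S=\sum_ja_j\xi_j$, the best total for the vector $\xi$ is therefore
\[
Z-2w\sum_j(N-j)a_j\xi_j+\sum_ja_j\xi_j\Big(2w(N-j)+2b-a_j-2\sum_{i<j}a_i\xi_i\Big)=Z+b^2-(S-b)^2 .
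\]
So a total of $Z+b^2$ can be earned if and only if some subset adds up to $b$.
All numbers have polynomially many bits, which gives our last result.

\begin{theorem}
\label{t:trpp}
Line-TRP with one server and weighted profits $\max\{0,p_i-w_it\}$ is NP-hard.
\end{theorem}

\section{Conclusions and Future Work}
\label{s:end}

For one vehicle and identical sites on a line, letting the supply grow turns a quadratic-time problem into one with no polynomial-time approximation ratio, unless P = NP.
Under SETH, the best exponent of $T$ for this problem is exactly $1$.
The same holds for the exponent of $1/\epsilon$ when the optimum is at least the supply of one site.

The instances of Theorem~\ref{t:main} are close to breaking even, and their common window opens after time $0$.
The theorem does not exclude a good ratio when the reward exceeds the travel cost by a fixed factor.
Our NP-hardness proofs use exponentially large numbers, which for one vehicle and a common closing time is unavoidable by Theorem~\ref{t:alg}, unless P = NP.
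We leave open whether line instances with a common closing time become strongly NP-hard when many capacitated vehicles share the sites.

\end{document}
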